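# Recovering Subjective Expected Utility from Random Acts: The Exact Order of the Kemeny Sample Size and a Nearly Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subject with a subjective expected utility preference over $s\ge2$ states and $d\ge2$ prizes chooses between uniformly random acts. The better act is chosen with probability at least $1/2+\min\{C|\Delta EU|^k,1/20\}$, where $C$ is at most of order $d^k$. Errors are otherwise unrestricted. For small $\eta$ and $\delta\le 1/8$, the worst-case number of choices that the Kemeny-minimizing estimator needs to recover beliefs and utilities within $\eta$, with probability $1-\delta$, is of order exactly
$$\frac{d^{2k}\,s^{k+1/2}\,\big(s+d+\ln(1/\delta)\big)}{C^2\,\eta^{2k+1}},$$
with constants that depend only on $k$. When $\eta$ is below a small multiple of $1/\ln(s+d)$, no estimator gains more than a factor of order $\ln^{2k+1}(s+d)$, even if it is asked only for the probability of one state.

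## 1. Introduction

This paper determines how far one can improve the convergence rate that Chambers, Echenique, and Lambert (2021, henceforth CEL) obtain for subjective expected utility (SEU). Corollary S.2 of their online appendix shows that $O(\eta^{-8s(d-1)-4k}\ln(1/\delta))$ choices suffice for the Kemeny-minimizing estimator. With three states, three prizes and $k=1$, the exponent is 52.

In CEL's environment, with uniformly drawn acts and the worst case taken over error probabilities, the correct order is the one in the abstract. Each factor has a separate cause.

- The factor $d^{2k}/C^2$ appears because random lotteries have similar expected utilities.
- The factor $s^{k+1/2}/\eta^{2k+1}$ appears because moving probability $\eta$ from one likely state to all the others turns the indifference hyperplane by an angle of only about $\eta/\sqrt s$.
- The factor $s+d$ is the price of not knowing the rest of the preference.

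The last factor is the least expected. Only one direction of the parameter space is hard to see, so one might hope to estimate it without paying for the others. The Kemeny-minimizing estimator pays in full, and every estimator pays up to a logarithmic factor.

The lower bounds concern uniformly drawn acts, and they use error probabilities that depend on more than the utility difference, as CEL's model allows. I do not know whether the logarithmic gap between the Kemeny-minimizing estimator and the best estimator can be closed.

Section 2 sets up the model. Section 3 proves the upper bound, Section 4 the lower bound for all estimators, and Section 5 the matching bound for the Kemeny-minimizing estimator.

### 1.1. Related literature

On SEU preferences, the Kemeny-minimizing estimator is a maximum score estimator (Manski, 1975) restricted to rank-one coefficient matrices. For fixed $s$ and $d$, the exponent $2k+1$ is what cube-root asymptotics (Kim and Pollard, 1990) and margin theory (Massart and Nédélec, 2006) predict, and I do not claim it as new.

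The closest work is Mukherjee, Banerjee, and Ritov (2021). With $p$ covariates they obtain the minimax rate $(p/n)^{1/3}$ for the whole coefficient vector, attained by maximum score up to a logarithm. Hanneke, Wang, and Xu (2026) obtain the optimal excess risk for VC classes under Tsybakov noise. The lower bounds in these papers concern all directions at once, so they do not show that the one direction that matters here is hard. Chen and Liu (2026) bound the error of maximum likelihood estimates of expected utility under a specified model of response error.

The proofs borrow several ideas. The upper bound is a chaining argument. Section 4 compares two mixtures that differ only at high frequencies, in the tradition of Lepski, Nemirovski, and Spokoiny (1999). Diakonikolas and Kane (2022) use label noise to hide a direction in a computational lower bound. Changing a sample one block at a time is the hybrid argument of cryptography. Locating a minimizer by comparing fluctuation and drift on two sets follows Chatterjee (2014).

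## 2. Subjective expected utility environments

Throughout, $s\ge2$, $d\ge2$ and $k>0$. The letters $K$ and $c$ denote positive constants that depend only on $k$ and may change from line to line.

An act is an $s\times d$ matrix whose rows are lotteries. The set $\mathcal P$ consists of the nonconstant SEU preferences. Each has a unique parameter $(p,u)$, where $p$ is a probability vector, $\sum_ju_j=0$ and $\|u\|=1$. It ranks acts by $EU(f)=p\cdot(fu)$. The metric $\rho$ is the Euclidean distance between parameters.

The subject faces $n$ independent pairs of independent, uniformly distributed acts, and chooses $f$ over $g$ with probability $q(\succeq;f,g)$. Call $q$ *admissible* if, whenever $f\succ g$,
$$q(\succeq;f,g)\ge\tfrac12+\min\big\{C|EU(f)-EU(g)|^k,\tfrac1{20}\big\}.\tag{1}$$
Put $\sigma^2=2/(d(d+1))$ and $\gamma=2C\sigma^k$, and assume $0<\gamma\le1$.

CEL's condition (S.2) is (1) without the cap. It implies both (1) and $\gamma\le1$. Since utility differences are at most $\sqrt2$, the two conditions coincide when $C\le2^{-k/2}/20$. The cap lets the results also cover larger values of $C$.

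The Kemeny-minimizing estimator picks a preference in $\mathcal P$ that contradicts the fewest observed choices, with ties broken by any rule. Let $N(\eta,\delta)$ be the least $N$ such that, for all $n\ge N$, all admissible $q$ and all true preferences, the estimate is at distance less than $\eta$ from the truth with probability at least $1-\delta$. All results are stated in terms of
$$\Lambda=\frac{s^{k+1/2}}{\gamma^2\eta^{2k+1}}\asymp\frac{d^{2k}s^{k+1/2}}{C^2\eta^{2k+1}}.$$

Let $Z=(f-g)/\sigma$. Let $Y=1$ if $f$ is chosen and $Y=-1$ otherwise, and put $\beta=E[Y\mid f,g]$. Condition (1) reads
$$\beta\operatorname{sgn}(p\cdot Zu)\ge\varphi(p\cdot Zu),\qquad\text{where }\varphi(x)=\min\{\gamma|x|^k,1/10\}.$$
Any odd function $\beta(Z)$ with values in $[-1,1]$ and this property defines admissible choice probabilities. When a construction specifies $\beta$ for only some preferences, the others are given equality in (1).

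The matrix $Z$ is isotropic and log-concave on the space of matrices with zero row sums. I use the same letter for a matrix $L$ in this space and for the random variable $\langle L,Z\rangle$, and call it a *linear form*. Thus $\|L\|$ is both its Frobenius norm and its standard deviation. The following fact is due to Lovász and Vempala (2007) and Klivans, Long, and Tang (2009).

**(F)** The projection of $Z$ on a subspace of dimension at most three has a density that is at most $Ke^{-c\|x\|}$ everywhere, and at least $c$ on the ball of radius $1/9$.

For $i\le s$ and $j\le d/2$, define the orthonormal linear forms $\zeta_{ij}=(Z_{i,2j-1}-Z_{i,2j})/\sqrt2$.

**Lemma 1.**

(a) *If $\|T\|\ge1$ and $j\in\{0,k,2k\}$, then $E\big[|L|^j\min\{1,L^2/T^2\}\big]\le K\|L\|^{j+1}$.*

(b) *If $w,w'$ are unit forms at distance $r$, then $\Pr(ww'\le0)\le Kr$ and $\Pr(ww'<0,\ |w|\ge r/100)\ge cr$.*

(c) *If $L=\sum t_{ij}\zeta_{ij}$, then $|Ee^{\mathrm iL}|\le\prod(1+t_{ij}^2/12)^{-1}$. If also $\max|t_{ij}|\le1$, then $Ee^{L}\le e^{2\|L\|^2}$.*

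*Proof.* (a) Take polar coordinates $(\varrho,\phi)$ in a plane containing $L$ and $T$, with $T$ on the axis. The integrand is at most $(\|L\|\varrho)^j\min\{1,\|L\|^2/\cos^2\phi\}$. The minimum integrates over $\phi$ to at most $K\|L\|$, and (F) gives the claim.

(b) If $ww'\le0$ then $|w|\le|w-w'|$, so (a) gives the first bound. In a plane containing $w$ and $w'$, the set $\{ww'<0\}$ is a double wedge of angle at least $r$. For the second bound, apply (F) to the points of this wedge with radius in $[1/18,1/9]$ and angle in $[r/4,r/2]$ from the line $\{w=0\}$.

(c) Rows are independent, so consider one row. Given the sums $S_j=f_{2j-1}+f_{2j}$, the ratios $(f_{2j-1}-f_{2j})/S_j$ are independent and uniform on $[-1,1]$. Because $|\sin x/x|\le(1+x^2/3)^{-1/2}$, the contribution of $f$ to the characteristic function has modulus at most
$$E\prod_j\Big(1+\frac{t_j^2S_j^2}{6\sigma^2}\Big)^{-1/2}.$$
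Dirichlet vectors are negatively associated (Joag-Dev and Proschan, 1983), so this is at most the product of the expectations. Each factor is concave in $1/S_j$, and $E[1/S_j]=d-1\le\sqrt2/\sigma$. Jensen's inequality bounds its expectation by $(1+t_j^2/12)^{-1/2}$. The act $g$ contributes the same bound.

Next write $f=G/\sum_lG_l$ with independent standard exponentials $G_l$. Then $E[G\mid f]=df$, so $Ee^{d\,z\cdot f}\le\prod_l(1-z_l)^{-1}$ for $\max|z_l|<1$. Apply this to $f$ and $g$ with opposite signs. Since $d\sigma\ge1$, we get $Ee^L\le\prod_j(1-t_j^2/2)^{-2}\le e^{2\|L\|^2}$. □

## 3. Convergence rates for the Kemeny-minimizing estimator

This section replaces CEL's bound with one that is polynomial in $s$ and $d$.

**Theorem 1.** *For $\eta\le1$ and $\delta\in(0,1)$,*
$$N(\eta,\delta)\le K\Lambda\big(s+d+\ln(1/\delta)\big).$$

The proof also gives a benchmark. Suppose that $u$ and the ratios $p_2:\dots:p_s$ are known, so that only $p_1$ is left to estimate. Then $K\Lambda(1+\ln(1/\delta))$ choices suffice.

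*Proof of Theorem 1.* Represent a preference by the unit form $w=\tilde p\otimes u$, where $\tilde p=p/\|p\|$. Let $\mathcal W$ be the set of these forms. Let $w^*$ be the truth and put $r=\|w-w^*\|$, so that $r^2=2-2(\tilde p\cdot\tilde p^*)(u\cdot u^*)$.

If $u\cdot u^*\ge0$, then $\|u-u^*\|\le r$ and $\|\tilde p-\tilde p^*\|\le r$. Write
$$p^*-p=\|p^*\|(\tilde p^*-\tilde p)+(\|p^*\|-\|p\|)\tilde p.$$
Summing coordinates and using $\sum_i\tilde p_i\ge1$ gives $\big|\|p^*\|-\|p\|\big|\le\sqrt s\|p^*\|r$. If instead $u\cdot u^*<0$, then $r\ge\sqrt2$ and $\rho\le\sqrt6$. As $\sqrt s\|p^*\|\ge1$, in both cases
$$\rho\le3\sqrt s\,\|p^*\|\,r.\tag{2}$$
(CEL's proof of their Lemma S.2 has an absolute constant at the corresponding step. The pair $p=(1,0,\dots,0)$ and $p^*\propto(s-1,1,\dots,1)$ shows that $\sqrt s$ is needed. This affects only the constant in their corollary.)

The estimator minimizes the sample mean of $\ell_w=\mathbf 1\{Yw<0\}$. By Lemma 1(b), the excess risk satisfies
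$$\mathcal E(w):=E\ell_w-E\ell_{w^*}=E\big[|\beta|\,\mathbf 1\{ww^*<0\}\big]\ge c\gamma\|p^*\|^kr^{k+1}.\tag{3}$$
Let $\nu(w)$ be the sample mean of $\ell_w$ minus its expectation.

**Lemma 2.** *Let $\epsilon=(s+d+\ln(1/\delta))/n\le c$ and $r_0\ge\epsilon\ln^4(1/\epsilon)$. With probability at least $1-\delta$, every $w\in\mathcal W$ satisfies*
$$|\nu(w)-\nu(w^*)|\le K\sqrt{r_0\epsilon}\,\max\{1,\|w-w^*\|/r_0\}.$$

*Proof.* We may assume $r_0\le2$. Fix $i\ge0$ with $r:=2^ir_0\le4$, and consider the ball of radius $r$ around $w^*$ in $\mathcal W$. By the bounds on $u$ and $\tilde p$ above, it has a $2^{-j}r$-net $\mathcal N_j$ with at most $(K2^j)^{s+d}$ points. Take $\mathcal N_0=\{w^*\}$, and link each point of $\mathcal N_j$ to a nearest point of $\mathcal N_{j-1}$.

By Lemma 1(b), the losses at the two ends of a link differ with probability at most $K2^{-j}r$. Apply Bernstein's inequality and a union bound. Except with probability $\delta2^{-i-j-2}$, the increment of $\nu$ along every link of level $j$ is at most $K(i+1)j(\sqrt{2^{-j}r\epsilon}+\epsilon)$. Summing up to $j=\lceil\log_2(r/\epsilon)\rceil$ gives
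$$K(i+1)\big(\sqrt{r\epsilon}+\epsilon\ln^2(1/\epsilon)\big)\le K2^i\sqrt{r_0\epsilon}.$$
The failure probabilities sum over $i$ and $j$ to at most $\delta/2$.

It remains to compare points at distance at most $\epsilon$. The signs of $2n$ quadratic polynomials in $s+d$ variables form at most $(Kn/(s+d))^{s+d}$ patterns (Goldberg and Jerrum, 1995). So the sets $\{\ell_w\ne\ell_{w'}\}$ cut out at most $\Pi=(Kn/(s+d))^{2(s+d)}$ subsets of $2n$ points.

By the relative deviation inequality (Boucheron, Bousquet, and Lugosi, 2005, Theorem 5.1), with probability at least $1-\delta/2$, the sample frequency of each such set is at most twice its probability plus $K\ln(8\Pi/\delta)/n$. Hence $|\nu(w)-\nu(w')|\le K\epsilon\ln(1/\epsilon)$ whenever $\|w-w'\|\le\epsilon$. □

To finish, let $n\ge K_1\Lambda(s+d+\ln(1/\delta))$ and $r_0=\eta/(3\sqrt s\|p^*\|)$. Then
$$\gamma^2\|p^*\|^{2k}r_0^{2k+1}\ge cK_1\epsilon.$$
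For large $K_1$, $\epsilon$ is small and $r_0\ge\epsilon^{1/(2k+1)}$, so Lemma 2 applies. For $r\ge r_0$, (3) gives $\mathcal E(w)\ge c\sqrt{K_1}\sqrt{r_0\epsilon}\,r/r_0$. This exceeds the bound in Lemma 2 when $K_1$ is large. So every minimizer has $r<r_0$, and (2) gives $\rho<\eta$.

For the benchmark, $\mathcal W$ is replaced by an arc of a circle, and Lemma 2 holds with $1$ in place of $s+d$. □

## 4. Lower bounds for arbitrary estimators

This section shows that the probability of a single state is almost as hard to estimate as the entire preference.

**Theorem 2.** *Let $\delta\le1/8$, and suppose that one of the following holds:*

(a) *$\eta\le c$ and $n\le c\Lambda\ln(1/\delta)$;*

(b) *$\eta\le c/\ln(s+d)$ and $n\le c\Lambda\,(s+d)/\ln^{2k+1}(s+d)$.*

*Then there is an admissible $q$ such that every estimator $\hat p_1$, even one that knows $q$, has $\Pr(|\hat p_1-p_1|\ge\eta)>\delta$ for some preference in $\mathcal P$.*

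Part (a) matches the benchmark of Section 3. Part (b) is the main point. Since $\rho$ dominates the error in $p_1$, the two parts show that, in the range of (b), Theorem 1 is optimal among all estimators up to a factor of order $\ln^{2k+1}(s+d)$.

The idea is to let two values of $p_1$ produce choice probabilities whose difference oscillates rapidly with the utility difference. An experimenter who is slightly wrong about the other parameters averages the oscillation away.

The following preferences are used here and in Section 5. Suppose that $s+d$ is large, and let $m$ be the largest even integer not exceeding $\max\{s-1,d\}/2$. Then $m\asymp s+d$.

Fix a set $\Xi\subset\{-1,1\}^m$ of vectors with zero sum and pairwise Hamming distances at least $m/4$, with $|\Xi|\ge e^{m/10}$. Greedy selection gives such a set. Indeed, there are at least $2^m/(m+1)$ vectors with zero sum, and a ball of radius $m/4$ has at most $2^me^{-m/8}$ points.

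For $\alpha\in[0,1]$ and $\xi\in\Xi$, define a form $A_\xi$ in one of two ways.

- If $s-1\ge d$, *perturb beliefs*. Put $h=1/(s-1)$, $\chi_i=\zeta_{i1}$, and
$$A_\xi=\chi_1+\frac1{s-1}\sum_{i\ge2}\chi_i+\alpha h\sum_{j\le m}\xi_j\chi_{j+1}.$$
- Otherwise, *perturb utilities*. Put $h=m^{-1/2}$, $\chi_i=h\sum_{j\le m}(1+\alpha\xi_j)\zeta_{ij}$, and
$$A_\xi=\chi_1+\frac1{s-1}\sum_{i\ge2}\chi_i.$$

Let $T$ be the form obtained at $\alpha=0$, and put $a=\alpha h\sqrt m$. In both cases,
$$\|T\|,\|A_\xi\|\ge1,\qquad\|A_\xi-T\|\le2a,\qquad h\ge\frac1{3m},\qquad\alpha\le K\sqrt s\,a.$$

For $J\subseteq\{2,\dots,s\}$ and $\theta\in[0,1]$, put $B_\xi=\frac{\theta}{s-1}\sum_{i\in J}\chi_i$. Then $\|B_\xi\|\le b:=2\theta/\sqrt{s-1}$. Whenever its weights on states are nonnegative, the form $A_\xi\pm B_\xi$ represents an SEU preference with
$$p_1=\Big(2\pm\frac{\theta|J|}{s-1}\Big)^{-1},\qquad|p\cdot Zu|\le|A_\xi\pm B_\xi|.\tag{4}$$

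*Proof of Theorem 2.* The proof uses two lemmas. The first constructs the errors. Let
$$\psi(x)=\int_{1/2\le|\omega|\le1}e^{\mathrm i\omega x}\,d\omega=\frac{2(\sin x-\sin(x/2))}{x}.$$
This function is even, satisfies $|\psi(x)|\le\min\{1,4/|x|\}$, and is at least $\cos1$ on $[-1,1]$.

**Lemma 3.** *Let $T,A,B$ be linear forms with $\|T\|,\|A\|\ge1$. Put*
$$\beta_0=\operatorname{sgn}(T)\varphi(2T),\qquad D=2\sqrt{1-\beta_0^2}\,\operatorname{sgn}(B)\,\varphi(2B)\,\psi(A/B),$$
*with $D=0$ where $B=0$. There are odd functions $\beta_\pm$ such that $|\beta_\pm|\le1/2$, $\beta_+-\beta_-=2D$, and $\beta_\pm\operatorname{sgn}(A\pm B)\ge\varphi(A\pm B)$. Moreover,*
$$ED^2\le K\gamma^2\|B\|^{2k+1},\qquad E(\beta_\pm-\beta_0)^2\le K\gamma^2\big(\|A-T\|+\|B\|\big)^{2k+1}.$$

*Proof.* Let $\beta_\pm=\bar\beta\pm D$, where
$$\bar\beta=\mathbf 1\{|A|>|B|\}\operatorname{sgn}(A)\Big[\max\{\varphi(2T),\varphi(|A|+|B|)\}+|D|\Big].$$
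These functions are odd. Since $|D|\le1/5$, we have $|\beta_\pm|\le1/2$.

If $|A|>|B|$, both forms $A\pm B$ have the sign of $A$, and $\beta_\pm\operatorname{sgn}(A)\ge\varphi(|A|+|B|)$. If $|A|\le|B|$, then $A\pm B$ is zero or has the sign of $\pm B$. In that case $D\operatorname{sgn}(B)\ge\varphi(2B)\ge\varphi(A\pm B)$, because $2\sqrt{0.99}\cos1>1$. This proves the sign condition.

The bound on $ED^2$ follows from Lemma 1(a). Put $U=|A-T|+|B|$. If $|T|>U$, then $|A|>|B|$, the signs of $A$ and $T$ agree, and $|A|+|B|\le2|T|$. So $\bar\beta=\beta_0+\operatorname{sgn}(A)|D|$ there. Hence, everywhere,
$$|\beta_\pm-\beta_0|\le2|D|+2\varphi(2U)\mathbf 1\{|T|\le U\}.$$
Apply Lemma 1(a) with $L=A-T$ and with $L=B$. □

The second lemma compares two mixtures. Norms and inner products in it are those of $L^2(P)$.

**Lemma 4.** *Let $P$ and $P_{\pm,\xi}=(1+\Delta_{\pm,\xi})P$, for $\xi\in\Xi$, be probability measures with $\|\Delta_{\pm,\xi}\|^2\le\kappa\le1$. Put $\Gamma_\xi=\Delta_{+,\xi}-\Delta_{-,\xi}$, and suppose that $|\langle\Gamma_\xi,\Gamma_{\xi'}\rangle|\le\epsilon\kappa$ for $\xi\ne\xi'$. Then the mixtures $Q_\pm=|\Xi|^{-1}\sum_\xi P_{\pm,\xi}^{\otimes n}$ satisfy*
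$$\mathrm{TV}(Q_+,Q_-)\le2(1+2n\kappa)\big(\epsilon+4|\Xi|^{-1/2}e^{n\kappa/2}\big)^{1/2}.$$

*Proof.* Split the sample into at most $1+2n\kappa$ blocks of size at most $1/\kappa$. Pass from $Q_-$ to $Q_+$ by switching one block at a time from $P_{-,\xi}$ to $P_{+,\xi}$, with one uniformly drawn $\xi$ common to all blocks.

Consider one switch, for a block of size $l$. The data outside the block have the same joint law with $\xi$ before and after the switch. Let $\pi$ be the posterior of $\xi$ given those data. The total variation distance for this switch is at most $\frac12E\|F\|$, where
$$F=\sum_\xi\pi_\xi\Big[(1+\Delta_{+,\xi})^{\otimes l}-(1+\Delta_{-,\xi})^{\otimes l}\Big]\in L^2(P^{\otimes l}).$$

Expand $F$ over subsets of the block. The components are orthogonal because the functions $\Delta_{\pm,\xi}$ have mean zero under $P$. The component for a subset of size $j$ telescopes into $j$ terms of the form
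$$\sum_\xi\pi_\xi\,\Delta_{+,\xi}^{\otimes(i-1)}\otimes\Gamma_\xi\otimes\Delta_{-,\xi}^{\otimes(j-i)}.$$
Each term has squared norm at most
$$\kappa^{j-1}\sum_{\xi,\xi'}\pi_\xi\pi_{\xi'}|\langle\Gamma_\xi,\Gamma_{\xi'}\rangle|\le\kappa^j(\epsilon+4\max\pi).$$
Since $\sum_j\binom ljj^2\kappa^j\le\sum_jj^2/j!=2e$, we get $\|F\|^2\le2e(\epsilon+4\max\pi)$.

Let $\mathcal L_\xi$ be the likelihood ratio of the outside data with respect to the product of copies of $P$. Then
$$E\max\pi=\frac1{|\Xi|}\int\max_\xi\mathcal L_\xi\le\frac1{|\Xi|}\Big(\sum_\xi\int\mathcal L_\xi^2\Big)^{1/2}\le|\Xi|^{-1/2}(1+\kappa)^{n/2}.$$
Apply Jensen's inequality and sum over the blocks. □

Set $\theta=8\eta$, so that $\gamma^2b^{2k+1}\asymp1/\Lambda$. If $|J|\ge(s-1)/2$, the two values of $p_1$ in (4) differ by more than $2\eta$. An estimator with error below $\eta$ therefore identifies the sign.

*Part (a).* Fix any $u$, and let
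$$A=T=\big(1,\tfrac1{s-1},\dots,\tfrac1{s-1}\big)\otimes u,\qquad B=\theta\big(0,\tfrac1{s-1},\dots,\tfrac1{s-1}\big)\otimes u.$$
For all $s$ and $d$, the forms $A\pm B$ satisfy (4) with $|J|=s-1$. Under the errors of Lemma 3, the Kullback–Leibler divergence between the two laws of one observation is at most $E[4D^2/(1-\beta_-^2)]\le K/\Lambda$.

By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-Kn/\Lambda}$. This exceeds $2\delta$ under (a), because $\ln(1/(4\delta))\ge\frac13\ln(1/\delta)$.

*Part (b).* If $s+d$ is bounded, (b) follows from (a), so assume that $m$ is large. Take $J=\{m+2,\dots,s\}$ when perturbing beliefs and $J=\{2,\dots,s\}$ when perturbing utilities. Put $t^2=1400\ln m$, and choose $\alpha$ so that $a=t^2b$. The restriction on $\eta$ makes $\alpha\le1$ and $a$ small.

The forms $A_\xi\pm B_\xi$ represent distinct preferences. Apply Lemma 3 to each triple $(T,A_\xi,B_\xi)$. By (4), this defines one admissible $q$.

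Let $P$ and $P_{\pm,\xi}$ be the laws of one observation under $\beta_0$ and $\beta_{\pm,\xi}$. Then $\Delta_{\pm,\xi}=Y(\beta_{\pm,\xi}-\beta_0)/(1+Y\beta_0)$, and
$$\|\Delta_{\pm,\xi}\|^2=E\frac{(\beta_{\pm,\xi}-\beta_0)^2}{1-\beta_0^2}\le\kappa:=K\gamma^2a^{2k+1}\le1.$$

Fix $\xi\ne\xi'$, and mark with a prime the forms attached to $\xi'$. The square root in $D$ cancels the denominator $1-\beta_0^2$, so
$$\langle\Gamma_\xi,\Gamma_{\xi'}\rangle=16\,E\big[\operatorname{sgn}(BB')\varphi(2B)\varphi(2B')\psi(A/B)\psi(A'/B')\big].$$
Substitute $\psi(A/B)=|B|\int_{1/2\le|\omega B|\le1}e^{\mathrm i\omega A}d\omega$, and likewise for $\psi(A'/B')$. Then condition on the rows of $Z$ in $J$, which determine $B$ and $B'$.

Outside these rows there are $m$ variables $\zeta_{ij}$ whose coefficients in $A_\xi$ are $h(1+\alpha\xi_1),\dots,h(1+\alpha\xi_m)$. Put $x=\omega+\omega'$ and $y=\alpha(\omega-\omega')$. Each of the patterns $(1,-1)$ and $(-1,1)$ occurs at least $m/8$ times in $(\xi,\xi')$. At these positions, the coefficients in $\omega A+\omega'A'$ are $h(x+y)$ and $h(x-y)$. By Lemma 1(c), the conditional expectation of $e^{\mathrm i(\omega A+\omega'A')}$ has modulus at most
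$$\Phi=\big(1+h^2(|x|+|y|)^2/12\big)^{-m/8}.$$
By (F), $E|BB'|^{2k+2}\le Kb^{4k+4}$. The Cauchy–Schwarz inequality now gives
$$|\langle\Gamma_\xi,\Gamma_{\xi'}\rangle|\le K\gamma^2b^{2k+2}\iint\Pr\big(|\omega B|\ge\tfrac12\big)^{1/2}\,\Phi\,d\omega\,d\omega'.\tag{5}$$
Since $dx\,dy=2\alpha\,d\omega\,d\omega'$, for every $z\ge0$,
$$\iint_{|x|+|y|\ge z}\Phi\,d\omega\,d\omega'=\frac{12\,(1+h^2z^2/12)^{1-m/8}}{\alpha h^2(m/8-1)}\le\frac{K\sqrt m}{a}\Big(1+\frac{h^2z^2}{12}\Big)^{1-m/8}.\tag{6}$$

Split the integral in (5) into two regions.

- Suppose $|\omega|\le1/(2tb)$. The coefficients of $tB/(4b)$ are at most $1$ in absolute value, so Lemma 1(c) gives $\Pr(|B|\ge tb)\le2e^{-t^2/8}$. By (6) with $z=0$, this region contributes at most $K\sqrt m\,a^{-1}e^{-t^2/16}$.
- Suppose $|\omega|>1/(2tb)$. Then $|x|+|y|\ge2\alpha|\omega|\ge z:=\alpha/(tb)$, and $h^2z^2=t^2/m$. By (6), this region contributes at most $K\sqrt m\,a^{-1}e^{-t^2/384}$.

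As $b\le a$, it follows that $|\langle\Gamma_\xi,\Gamma_{\xi'}\rangle|\le K\kappa m^{-3}$. If $n\kappa\le m/20$, Lemma 4 gives
$$\mathrm{TV}(Q_+,Q_-)\le Km\big(m^{-3}+e^{-m/40}\big)^{1/2}\le\tfrac12.$$
Every test of the sign then errs with probability at least $1/4$ for some preference. Finally, $m/(20\kappa)\ge c\Lambda m/\ln^{2k+1}m$, which proves (b). □

## 5. The exact sample size of the Kemeny-minimizing estimator

This section removes the logarithm for the Kemeny-minimizing estimator.

**Theorem 3.** *For $\eta\le c$ and $\delta\le1/8$,*
$$N(\eta,\delta)\ge c\Lambda\big(s+d+\ln(1/\delta)\big).$$

Together with Theorem 1, this determines $N(\eta,\delta)$ up to constants that depend only on $k$.

In the example behind the theorem, the subject is more careful on the choices that would refute an overestimate of $p_1$ than on those that would refute an underestimate. Once the estimator has lowered $p_1$, it can fit the noise in the other $s+d$ directions at little cost. It therefore lowers $p_1$.

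*Proof of Theorem 3.* By Theorem 2(a), it is enough to prove $N(\eta,\delta)\ge c\Lambda m$ for large $m$.

Let $M$ be a large constant, and put $M'=M^{k+1}$ and $R=(M')^{k+2}$. In Steps 1 to 3, the constants $K$ and $c$ do not depend on $M$. We first choose $M$ large in terms of $k$, and then require $m$ large and $\eta$ small in terms of $M$. Put
$$r_0=\frac\eta{\sqrt s},\qquad n=\Big\lceil\frac{m}{R^2\gamma^2r_0^{2k+1}}\Big\rceil\ge\frac{\Lambda m}{R^2},\qquad S=\sqrt{\frac{r_0m}n}.$$
Then $S\le R\gamma r_0^{k+1}\le2S$. Also $m/n\le R^2r_0^{2k+1}$, so $nr_0/m$ is as large as we wish.

The true preference is $w^*=T/\|T\|$, with $T$ as in Section 4. Its beliefs are $p^*=(\frac12,\frac1{2(s-1)},\dots,\frac1{2(s-1)})$, and I write $u^*$ for its utility. Let
$$\tau=s^{-1/2}(-1,1,\dots,1)\otimes u^*.$$
This is a unit form orthogonal to $w^*$. Define the admissible errors
$$\beta=\operatorname{sgn}(w^*)\cdot\begin{cases}\min\{R\gamma|w^*|^k,1/10\}&\text{if }w^*\tau>0,\\ \varphi(w^*)&\text{otherwise.}\end{cases}$$
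The *gain* of $w$ is the sample mean of $\ell_{w^*}-\ell_w$. The estimator maximizes the gain.

*Step 1: with probability at least $0.9$, every preference with $\rho<\eta$ has gain at most $KS$.*

For such a preference, $r=\|w-w^*\|\le5\eta$ and $\|p\|\ge1/4$. Therefore
$$\langle w,\tau\rangle=\frac{(1-2p_1)(u\cdot u^*)}{\sqrt s\,\|p\|}\le8r_0.$$

Suppose $r\ge32r_0$. Write $w=\cos\phi\,w^*+\sin\phi\,v$, with $v$ a unit form orthogonal to $w^*$ and $\sin\phi\ge r/2$. Then $\langle v,\tau\rangle\le1/2$. So $y=(\tau-v)/\|\tau-v\|$ satisfies $\langle y,\tau\rangle\ge1/2$ and $\langle y,v\rangle\le-1/2$.

Project $Z$ on a three-dimensional subspace containing $w^*$, $\tau$ and $v$. Consider the event that the projection is $xw^*+z$, with
$$x\in[r/400,\,r/200],\qquad z\perp w^*,\qquad\|z-y/20\|\le1/100.$$
On this event $w^*>0$, $\tau>0$ and $w<0$. By (F), it has probability at least $cr$. The cap $1/10$ does not bind on it when $\eta$ is small. Hence
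$$\mathcal E(w)\ge cR\gamma r^{k+1}\ge cS(r/r_0)^{k+1}.$$

Lemma 2 applies with confidence $0.9$, because its $\epsilon$ is at most $Km/n\le KR^2r_0^{2k+1}$. It bounds the gain by $KS\max\{1,r/r_0\}-\mathcal E(w)$. This is at most $KS$, both for $r<32r_0$ and for $r\ge32r_0$.

*Step 2: many preferences have excess risk at most $KS$.*

In the construction of Section 4, take $J=\{2,\dots,s\}$, $a=Mr_0$ and $\theta=M'M\eta$. For small $\eta$, both $\alpha$ and $\theta$ are at most $1$. The forms $V_\xi=A_\xi+B_\xi$ represent SEU preferences, and
$$V_\xi=\lambda w^*+M'a\,\tau+G_\xi,\qquad\lambda\ge1,\qquad\|G_\xi\|\le3a,$$
where $G_\xi$ collects the terms proportional to $\alpha$.

If $V_\xi w^*<0$, then $|w^*|\le|M'a\tau+G_\xi|$. By Lemma 1(a), this event has probability at most $KM'a$. Its part in $\{w^*\tau\le0\}$ contributes at most $K\gamma(M'a)^{k+1}$ to the excess risk.

On $\{w^*\tau>0\}$, disagreement requires both $|w^*|\le|G_\xi|$ and $M'a|\tau|\le|G_\xi|$. Work in a three-dimensional subspace containing $w^*$, $\tau$ and $G_\xi$, with $w^*$ and $\tau$ as the first two axes. The disagreement then lies in the cone
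$$\{|x_1|\le3a\|x\|,\ |x_2|\le3\|x\|/M'\},$$
whose solid angle is at most $Ka/M'$. By (F), this part contributes at most $KR\gamma a^{k+1}/M'$. In total,
$$\mathcal E(V_\xi)\le KSM^{k+1}\Big(\frac{(M')^{k+1}}R+\frac1{M'}\Big)\le KS.$$

The forms $V_\xi$ have a common norm, which is at most $K$, and their pairwise distances are at least $a$. By Lemma 1(b), $\Pr(V_\xi V_{\xi'}<0)\ge ca$ for $\xi\ne\xi'$.

*Step 3: with probability at least $0.8$, some $V_\xi$ has gain at least $(c\sqrt M-K)S$.*

Let $v_{\xi t}=\frac12(\operatorname{sgn}V_\xi-\operatorname{sgn}w^*)$, evaluated at observation $t$. Almost surely, $n$ times the gain of $V_\xi$ equals
$$\sum_tY_tv_{\xi t}=\sum_t(Y_t-\beta_t)v_{\xi t}-\sum_t|\beta_t||v_{\xi t}|.$$
Recall that $na/m$ is large and that $nS\ge m$. Apply Chernoff's bounds and a union bound over at most $4^m$ pairs. With probability at least $0.9$, for all $\xi\ne\xi'$,
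$$\|v_\xi-v_{\xi'}\|^2\ge cna,\qquad\|v_\xi\|^2\le KnM'a,\qquad\sum_t|\beta_t||v_{\xi t}|\le KnS.$$
Condition on acts with these properties, and let $F=\max_\xi\sum_t(Y_t-\beta_t)v_{\xi t}$.

We use the Sudakov minoration for Bernoulli processes (Talagrand, 2014, Section 5.3). If vectors $v_\xi\in[-1,1]^n$, $\xi\in\Xi$, have pairwise distances at least $z$, and the $\varepsilon_t$ are independent random signs, then
$$E\max_\xi\sum_t\varepsilon_tv_{\xi t}\ge c\min\big\{z\sqrt{\ln|\Xi|},\,z^2\big\}.$$
Each $Y_t-\beta_t$ is centered and has absolute value at least $0.9$, so it is a mean-preserving spread of $0.9\,\varepsilon_t$. Since the maximum is convex,
$$EF\ge c\min\{\sqrt{nam},\,na\}=c\sqrt M\,nS.$$
The Efron–Stein inequality gives
$$\operatorname{Var}F\le4\max_\xi\|v_\xi\|^2\le KM'M(nS)^2/m,$$
which is at most $(nS)^2/10$ for large $m$. By Chebyshev's inequality, $F\ge EF-nS$ with conditional probability at least $0.9$. This proves Step 3.

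Choose $M$ so that the gain in Step 3 exceeds the bound in Step 1. With probability at least $0.7$, no minimizer is then at distance less than $\eta$ from the truth. Hence $N(\eta,\delta)>n\ge\Lambda m/R^2$, and $R$ depends only on $k$. □
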